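# An Infeasible-Interior-Point Algorithm for Monotone Linear Complementarity Problems Whose Complexity Adapts to the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe an infeasible-interior-point algorithm for solvable linear complementarity problems with an arbitrary positive semidefinite matrix $M$ of order $n$. Suppose that the initial guess lies within a given distance $R$ of a solution in which all but $s$ of the sums $x_i^*+y_i^*$ are at least $\theta$. Without knowing $s$ or $\theta$, the algorithm attains accuracy $\epsilon$ after solving
$$O\big(\min\{\sqrt n,\ 1+\sqrt s+(R/\theta)^{2/3}\}\,K_\epsilon\big)$$
linear systems, where $K_\epsilon$ is logarithmic in $R$, $\|M\|$ and $1/\epsilon$. The usual factor $\sqrt n$ thus becomes $n^{1/3}$ for a suitably scaled cold start when the sums are of comparable size. It is independent of $n$ when $s$ and $R/\theta$ are bounded. The algorithm eventually solves one system per iteration and converges with any prescribed Q-order. Neither strict feasibility nor strict complementarity is assumed.

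## 1 Introduction

Given $h\in\mathbb R^n$ and a positive semidefinite, possibly nonsymmetric, matrix $M$, the monotone linear complementarity problem asks for $z=(x,y)$ with
$$y=Mx+h,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$
Infeasible-interior-point methods keep $z>0$ and drive the merit function
$$\phi(z)=x^Ty+\|y-Mx-h\|$$
to zero. Their main expense is the solution of linear systems with matrices $M+D$, where $D$ is positive diagonal.

Wright [22] gave a method of this kind that converges with Q-order 2 when (1) has a strictly feasible point and a strictly complementary solution. From a starting point that is large compared with a solution, it reaches $\phi\le\epsilon$ after $O(n^2\log(1/\epsilon))$ systems. Potra [18] lowered the factor $n^2$ to $n$. The factor is $\sqrt n$ for feasible methods (Kojima, Mizuno, and Yoshise [9]) and for the homogeneous method of Ye [23]. It remains the best known for general positive semidefinite $M$; see Ma, Végh, and Vladu [13] for a recent account. Warm-start analyses such as that of Yıldırım and Wright [24] reduce the logarithm and leave the power of $n$ unchanged.

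Smaller factors are known for special matrices, including linear programs of low rank [10], unit-capacity flow problems [8], and symmetric M-matrices [21]. For linear programming, Jiang, Kyng, and Zöcklein [6] reduce the gap by a constant factor per iteration, but they form a full matrix inverse each time.

The local theory has also advanced. Without strict complementarity, the usual Newton steps do not converge superlinearly (Monteiro and Wright [17]). Mizuno [16] restored superlinear convergence by estimating the degenerate indices. Stoer, Wechs, and Mizuno [20] and Potra and Stoer [19] used higher-order steps; with $p$ systems per iteration, the method of [19] has Q-order $(p+1)/2$ on degenerate problems. Some variants in [20] terminate finitely.

We show here that complementarity of the solution, which Wright uses only asymptotically, also improves the global bound, with no condition on $M$ beyond semidefiniteness. Let the initial guess be within a given distance $R$ of a solution $z^*$. Let $m_*$ be the least positive integer $m$ such that
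$$\#\{\,i: x_i^*+y_i^*<R\,m^{-3/4}\,\}\le m. \tag{2}$$
Our main result, Theorem 4.3, replaces $\sqrt n$ by $\sqrt{m_*}$. We always have $m_*\le n$. If $z^*$ is strictly complementary with $\theta=\min_i(x_i^*+y_i^*)$, then $\sqrt{m_*}\le1+(R/\theta)^{2/3}$, whatever the dimension. We know of no earlier bound of this kind. In addition, the number of factorizations is only logarithmic, and on every solvable problem the algorithm ends with steps of any prescribed Q-order that cost one system each.

The result has limits. When $m_*$ is of order $n$, the number of systems matches the best known bound and does not improve it. Before the final phase we prove R-linear decrease of $\phi$, whereas Wright's decrease is Q-linear. We assume exact arithmetic, and our absolute constants are far too large for practical use.

Several ingredients come from earlier work.

- The alternation of safe and fast steps is Wright's, and the auxiliary sequence satisfying $y=Mx+h$ goes back to Zhang [25].
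- The safe step averages Douglas–Rachford iterations [12]. First-order iterations are used for recentering in [6, 11], and rank-one updating is due to Karmarkar [7].
- The centering condition is related to shifted barriers [4] and to smoothings that are exact away from the kink [14].
- The exponents $1/3$ and $2/3$ are familiar from width reduction [2] and ball-oracle acceleration [1] in convex minimization.
- The fast step uses an estimated partition, as in [16], and the square-root behavior of degenerate components, as in [20].

Section 2 states the algorithm, and Section 3 contains the estimates for the safe step. The complexity bound is proved in Section 4. Section 5 bounds the fast step, and Section 6 gives the asymptotic rate.

Norms are Euclidean unless marked, and $e$ is a vector of ones. Products and quotients of vectors, and sums of a vector and a scalar, are componentwise. For $v=(v^x,v^y)\in\mathbb R^{2n}$ we write
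$$Jv=(v^y,v^x),\qquad G(v)=(v^x)^Tv^y,\qquad \langle v,v'\rangle=v^TJv'.$$
Thus $G(v+v')=G(v)+\langle v,v'\rangle+G(v')$, $|\langle v,v'\rangle|\le\|v\|\|v'\|$, and $|G(v)|\le\frac12\|v\|^2$. Finally, $\mathcal F=\{(x,y):y=Mx+h\}$.

## 2 The Algorithm

The input consists of a guess $\zeta\in\mathbb R^{2n}$ and a radius $R>0$. We divide $h$ and $\zeta$ by $R$, run the method, and multiply the iterates by $R$. Accordingly, **all formulas are written for $R=1$ unless $R$ appears in them.**

A *state* is a triple $(z,\bar z,\nu)$ with $z=(x,y)>0$, $\bar z\in\mathcal F$, and $\nu\in(0,1]$. The algorithm also keeps an integer estimate $m$ of $m_*$. Put
$$\delta=\nu/m,\qquad c=2\nu m^{-1/4},$$
and define the *width* of the state by
$$W=\max\left\{\frac{G(z)}{\nu},\ \frac{\|z-\bar z\|}{\nu},\ \|z-\zeta\|,\ \max_i\frac{\delta}{(x_i+c)(y_i+c)}\right\}. \tag{3}$$
All iterates will have $W\le200$. The last term in (3) is a centering condition, but it places no restriction on a pair whose larger member exceeds $\delta/c=m^{-3/4}/2$. Doubling $m$ does not increase $W$, since it halves $\delta$ and divides each denominator by at most $\sqrt2$.

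**Initial state.** Let $z^c$ be a point of $\{v\ge0:G(v)=0\}$ nearest to $\zeta$; it can be found pair by pair. Set
$$z=z^c+\frac{e}{2n+\|z^c\|_1},\qquad \bar z=\zeta+(a,-a),\qquad \nu=1,\qquad m=1, \tag{4}$$
where $a$ is determined by $\bar z\in\mathcal F$.

**Fast step.** Given $\sigma\in(0,1/2]$, extrapolate to
$$(\hat x_i,\hat y_i)=\begin{cases}\sqrt\sigma\,(x_i,y_i)&\text{if }\max(x_i,y_i)<\nu^{1/4},\\ (x_i,\sigma y_i)&\text{if }x_i\ge\max(y_i,\nu^{1/4}),\\ (\sigma x_i,y_i)&\text{otherwise.}\end{cases}$$
With $g=\hat z+\sigma c$, find $a\in\mathbb R^n$ such that
$$\bar z^+=\hat z-\sigma(z-\bar z)+(g^xa,\,-g^ya)\in\mathcal F. \tag{5}$$
Set $z^+=(\hat x(1+a),\ \hat y(1-a))$ and $\nu^+=\sigma\nu$.

**Safe step.** Let $C_0$ be the absolute constant fixed in Theorem 4.1. Put
$$\gamma=2\cdot10^8\,\nu,\qquad \Lambda=2\cdot10^5\sqrt m,\qquad \mathcal K=\{(\alpha,\beta)\ge0:(\alpha+c)(\beta+c)\ge\delta\}.$$
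The set $\mathcal K\subset\mathbb R^2$ is convex. The step uses a scaling vector $d>0$, and $f$ always denotes $\gamma/d$. The initial values are
$$d_i^0=\max\left\{10^3x_i,\ \frac{\gamma}{\Lambda(y_i+c)}\right\},\qquad f^0=\frac{\gamma}{d^0},\qquad u^0=\frac{x}{d^0}-\frac{y}{f^0}. \tag{6}$$
Start with $d=d^0$, $u=u^0$, $t=e$, $T=0$, and $P=Q=E=0\in\mathbb R^{2n}$. Repeat the following *pass* until $T\ge C_0\sqrt m$.

1. For each $i$, set
$$p_i^x=d_i(\max(u_i,0)+\xi_i),\qquad p_i^y=f_i(\max(-u_i,0)+\xi_i),$$
where $\xi_i\ge0$ is the least number for which $(p_i^x,p_i^y)\in\mathcal K$. Set $b_i=1/20$ if $t_i<1$, and $b_i=0$ otherwise.

2. Find $\bar q\in\mathcal F$ and $a\in\mathbb R^n$ such that
$$q:=\bar q+\tfrac\nu2J(\bar q-\zeta)=p+\big(d(b+a),\ f(b-a)\big). \tag{7}$$

3. Let $w=1/\max(1,\|a\|_\infty^2)$, and update
$$u\leftarrow u+wa,\qquad t_i\leftarrow\min(1,t_i+w)\ \text{ for all } i,$$
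$$T\leftarrow T+w,\quad P\leftarrow P+wp,\quad Q\leftarrow Q+w\bar q,\quad E\leftarrow E+w(q-p).$$

4. *Reset* each index $i$ with $u_i^2>t_i$: replace $d_i$ by $d_i(40+t_i/20+u_i)/40$, and then set $u_i=t_i=0$.

Let $U$ count the resets, and let $V$ count the passes with $w<1$. Let $I$ be the set of indices that have been reset at least once. Define $F\in\mathbb R^{2n}$ by
$$(F_i^x,F_i^y)=\begin{cases}(E_i^x+41d_i^0,\ E_i^y+41f_i^0),&i\in I,\\(0,0),&i\notin I.\end{cases}$$
With $\lambda=42\Lambda$, the output is
$$z^+=\frac{\lambda z+P+F+\frac{z}{z+c}(E-F)}{\lambda+T},\qquad \bar z^+=\frac{\lambda\bar z+Q}{\lambda+T},\qquad \nu^+=\frac\nu2. \tag{8}$$
The safe step *fails*, and is abandoned, as soon as $U+V>C_0\sqrt m$. It also fails if its output has width greater than 100.

The complete method is as follows.

> Form the initial state (4); **if** its width exceeds 200, **restart** with $2R$.
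>
> **for** $k=0,1,2,\dots$
>
> - Choose $\sigma_k\in(0,1/2]$ and compute the fast step from $(z^k,\bar z^k,\nu_k)$.
> - **if** $z^+>0$ and the new width is at most 200, accept this state and go to the next $k$.
> - **else** attempt safe steps from $(z^k,\bar z^k,\nu_k)$ until one succeeds, and accept its output. After each failure, **restart** with $2R$ if $m\ge n$, and otherwise set $m\leftarrow2m$.
>
> **end for**

The safe step can be explained informally. An ordinary method centers all $n$ pairs, so each receives a share $\nu/n$ of the gap. Here only small pairs are centered, and a pair that is large at the solution repays the cost of being centered. Each pair can therefore receive $\nu/m$. Pairs that are not centered are controlled by their Euclidean distance from the solution, and the choice of $c$ balances the two effects.

We make two assumptions throughout.

**Assumption 1** *$M$ is positive semidefinite.*

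It follows that $M+D$ is nonsingular for every positive diagonal $D$, and that
$$G(v-v')\ge0\qquad(v,v'\in\mathcal F). \tag{9}$$
For fixed $v'\in\mathcal F$, the left side of (9) is a convex function of $v\in\mathcal F$. Eliminating $a$ and $\bar q^y$ from (7) leaves a system for $\bar q^x$ with matrix
$$M+\operatorname{diag}\left(\frac{2f+\nu d}{2d+\nu f}\right), \tag{10}$$
so each pass is well defined.

**Assumption 2** *Problem (1) has a solution.*

Under Assumption 1, this is equivalent to feasibility, and the solution set is convex [3, Section 3.1].

## 3 Technical Results

In this section and in the proof of Theorem 4.1, $O(\cdot)$ hides only absolute constants that do not depend on $C_0$. We first treat the systems in (4) and (5).

**Lemma 3.1** *Let $g,v\in\mathbb R^{2n}$ with $g>0$. There is a unique $a$ with $v+(g^xa,-g^ya)\in\mathcal F$, and it is found from one system with matrix $M+\operatorname{diag}(g^y/g^x)$. If $v-(g^x\alpha,g^y\beta)\in\mathcal F$, then*
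$$\sum_i g_i^xg_i^ya_i^2\le\sum_i g_i^xg_i^y(\alpha_i^2+\beta_i^2).$$

*Proof.* The first assertion follows by taking $g^xa$ as the unknown. By (9), $\sum_i g_i^xg_i^y(\alpha_i+a_i)(\beta_i-a_i)\ge0$. Now use the identity
$$2(\alpha_i+a_i)(\beta_i-a_i)=\alpha_i^2+\beta_i^2-a_i^2-(a_i+\alpha_i-\beta_i)^2.\qquad∎$$

**Lemma 3.2** *If some solution $z^*$ has $\|z^*-\zeta\|\le1$, the initial state has width at most 4.*

*Proof.* We have $\|z^c-\zeta\|\le\|z^*-\zeta\|\le1$, $\|z-z^c\|\le1$, and $G(z)\le1$. Lemma 3.1 with $g=e$ gives $\|a\|\le\|z^*-\zeta\|\le1$, so $\|z-\bar z\|\le2+\sqrt2$. Finally, $\delta/c^2=1/4$. ∎

**Lemma 3.3** *For every state and every solution $z^*$,*
$$\big|G(z)-\langle z,z^*\rangle-G(\bar z-z^*)\big|\le\|z-\bar z\|\,\|z-z^*\|+\tfrac12\|z-\bar z\|^2. \tag{11}$$
*If $W\le200$, the nonnegative numbers $\langle z,z^*\rangle$ and $G(\bar z-z^*)$ are both $O(\nu(1+\|z^*-\zeta\|))$.*

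*Proof.* Since $G(z^*)=0$, we have $G(z)-\langle z,z^*\rangle=G(z-z^*)$. Expanding $G$ at $\bar z-z^*=(z-z^*)-(z-\bar z)$ gives (11). The last assertion follows from (3), (9), and $\nu\le1$. ∎

For the rest of the section, consider a safe step from a state with $W\le200$. At the end of any pass, define
$$\kappa_i=41\quad(i\in I),\qquad \kappa_i=|u_i-u_i^0|\quad(i\notin I).$$
The next result shows that the accumulated error $E$ cannot destroy positivity.

**Lemma 3.4** *We have $\|u^0\|_\infty\le10^{-3}$ and $(d^0,f^0)\le\Lambda(z+c)$. At the end of each pass, $F\ge0$, $\kappa_i\le2$ for $i\notin I$, and*
$$|E-F|\le\Lambda\,(\kappa,\kappa)(z+c). \tag{12}$$
*Consequently, the output satisfies*
$$\Lambda z+P\le(\lambda+T)z^+\le2\lambda z+P+F. \tag{13}$$

*Proof.* The bound $W\le200$ gives
$$x_iy_i\le10^{-6}\gamma,\qquad (x_i+c)(y_i+c)\ge\gamma/\Lambda^2.$$
Together with (6) and $\Lambda\ge10^3$, these imply $10^3z\le(d^0,f^0)\le\Lambda(z+c)$. This proves the first sentence.

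Each pass begins and ends with $u_i^2\le t_i\le1$, so $\kappa_i\le2$ for $i\notin I$. In step 3 we have $w|a_i|\le\sqrt w$, and the new $t_i$ is at least as large as both $w$ and the old $t_i$. Hence $u_i^2\le4t_i$ after step 3. In particular, $d$ stays positive, and
$$(40+t_i/20+u_i)(40+t_i/20-u_i)\ge40^2. \tag{14}$$

We claim that at all times
$$E_i^x+41d_i^0\ge d_i(40+t_i/20+u_i),\qquad E_i^y+41f_i^0\ge f_i(40+t_i/20-u_i).$$
Both inequalities hold initially. Step 3 adds $wd_i(b_i+a_i)$ and $wf_i(b_i-a_i)$ to the left sides. It adds no more to the right sides, because $t_i/20$ grows by at most $wb_i$. A reset leaves the first right side unchanged and, by (14), does not increase the second. This proves the claim, so $F\ge0$.

For $i\notin I$, we have $b_i=0$ in every pass, and hence $(E_i^x,E_i^y)=(u_i-u_i^0)(d_i^0,-f_i^0)$. Thus $|E-F|=(\kappa d^0,\kappa f^0)$, which gives (12). The last term in the numerator of $z^+$ is therefore at most $41\Lambda z$ in absolute value, and (13) follows. ∎

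The remaining lemmas concern a solution $z^*$ that satisfies
$$\|z^*-\zeta\|\le1,\qquad \#\{i:x_i^*+y_i^*<m^{-3/4}\}\le m. \tag{15}$$
The next two are where the dimension drops out of the analysis.

**Lemma 3.5** *In every pass, $p_i^xp_i^y\le\delta$ for all $i$. Under (15),*
$$G(p)\le\nu+\tfrac12\langle p,z^*\rangle.$$

*Proof.* If $\xi_i=0$, then $p_i^xp_i^y=0$. Otherwise $(p_i^x+c)(p_i^y+c)=\delta$. In that case $p_i^xp_i^y\le\delta$, and both $p_i^x$ and $p_i^y$ are at most $\delta/c=m^{-3/4}/2$. Therefore, whenever $x_i^*+y_i^*\ge m^{-3/4}$,
$$p_i^xp_i^y\le\tfrac12(x_i^*+y_i^*)\min(p_i^x,p_i^y)\le\tfrac12(p_i^xy_i^*+p_i^yx_i^*).$$
The other indices contribute at most $m\delta=\nu$. ∎

**Lemma 3.6** *Assume (15), and put $u^*=x^*/d^0-y^*/f^0$ and $\rho_i=|u_i^*-u_i^0|$. Then*
$$\sum_i\min(\rho_i,\rho_i^2)=O(\sqrt m).$$

*Proof.* By Lemma 3.4 and $d_i^0f_i^0=\gamma$,
$$\rho_i\le\frac\Lambda\gamma\Big[(y_i+c)|x_i-x_i^*|+(x_i+c)|y_i-y_i^*|\Big]\le\rho_i'+\rho_i'',$$
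where
$$\rho_i'=\frac\Lambda\gamma(2x_iy_i+x_iy_i^*+y_ix_i^*),\qquad \rho_i''=\frac{\Lambda c}\gamma\big(|x_i-x_i^*|+|y_i-y_i^*|\big).$$
Since $\Lambda/\gamma=O(\sqrt m/\nu)$, the bound $G(z)\le200\nu$ and Lemma 3.3 give $\sum_i\rho_i'=O(\sqrt m)$. Since $\Lambda c/\gamma=O(m^{1/4})$ and $\|z-z^*\|\le201$, we also have $\sum_i(\rho_i'')^2=O(\sqrt m)$. Finally, $\rho_i\le2\max(\rho_i',\rho_i'')$ implies $\min(\rho_i,\rho_i^2)\le2\rho_i'+4(\rho_i'')^2$. ∎

We can now bound the work and the error of a safe step in one inequality. A sum written $\sum w(\cdots)$ runs over the passes made so far.

**Lemma 3.7** *There is an absolute constant $C_1$ such that, under (15), at the end of each pass*
$$\begin{aligned}&\sum w\Big[G(\bar q-z^*)+\frac\nu8\|\bar q-\zeta\|^2\Big]+\frac12\langle P+F,z^*\rangle\\&\qquad+\frac\gamma{16}\Big(U+V+\sum_{i\notin I}\kappa_i^2\Big)\le\frac54\nu T+C_1\nu\sqrt m.\end{aligned} \tag{16}$$

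*Proof.* We estimate $G(q-z^*)$ from both sides. The definition of $q$ gives
$$G(q-z^*)=G(\bar q-z^*)+\frac\nu2(\bar q-z^*)^T(\bar q-\zeta)+\frac{\nu^2}4G(\bar q-\zeta).$$
Since $2(\bar q-z^*)^T(\bar q-\zeta)\ge\|\bar q-\zeta\|^2-1$ and $\nu\le1$,
$$G(q-z^*)\ge G(\bar q-z^*)+\frac\nu8\|\bar q-\zeta\|^2-\frac\nu4. \tag{17}$$

For the upper bound, note that $p_i^x/d_i-p_i^y/f_i=u_i$, where $u_i$ is the value at the start of the pass. Put $\pi_i=p_i^x/d_i+p_i^y/f_i$. By Lemma 3.5, $\pi_i^2\le u_i^2+4\delta/\gamma$, so $\pi_i\le1.01$. The right side of (7) gives
$$q_i^xq_i^y=p_i^xp_i^y+\gamma\,(b_i\pi_i+b_i^2-a_iu_i-a_i^2).$$
We use $G(q-z^*)=G(q)-\langle q,z^*\rangle$, $\sum wq=P+E$, and Lemma 3.5 to obtain
$$\sum wG(q-z^*)\le\nu T-\tfrac12\langle P,z^*\rangle+\gamma\sum_iL_i, \tag{18}$$
where
$$L_i=\sum w(b_i\pi_i+b_i^2-a_iu_i-a_i^2)-\frac{E_i^xy_i^*+E_i^yx_i^*}\gamma.$$
Let $H_i=\sum wa_i^2$. Because $w\le1$, every pass satisfies
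$$w(a_iu_i+a_i^2)\ge\tfrac12\big[(u_i+wa_i)^2-u_i^2\big]+\tfrac12wa_i^2. \tag{19}$$

*Case $i\notin I$.* Here $b_i=0$ throughout. With $u_i$ now denoting the current value, the last term of $L_i$, including its sign, equals $(u_i-u_i^0)u_i^*$. Summing (19) gives $L_i\le\kappa_i\rho_i-\frac12\kappa_i^2-\frac12H_i$. Since $\kappa_i\le2$,
$$L_i\le2\min(\rho_i,\rho_i^2)-\tfrac14\kappa_i^2-\tfrac14H_i. \tag{20}$$

*Case $i\in I$.* Let $U_i\ge1$ be the number of resets of $i$. They divide the passes into consecutive blocks. The first block starts with $(u_i,t_i)=(u_i^0,1)$, and the others start with $(0,0)$.

Consider a block that ends in a reset, and take the values of $u_i$ and $t_i$ just before that reset. If $t_i=1$, then $u_i^2>1$. If $t_i<1$, the block is not the first, so $t_i=\sum_{\rm block}w$ and $u_i=\sum_{\rm block}wa_i$. The Cauchy–Schwarz inequality then gives
$$t_i<u_i^2\le t_i\sum_{\rm block}wa_i^2.$$
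In both cases, $\frac12u_i^2+\frac14\sum_{\rm block}wa_i^2\ge\frac14$. Summing (19) over all blocks, we find
$$\sum w(a_iu_i+a_i^2)\ge\tfrac14U_i+\tfrac14H_i-\tfrac12(u_i^0)^2.$$

The first block has $b_i=0$. In each later block, the passes with $b_i\ne0$ have total weight less than 2. Hence
$$\sum w(b_i\pi_i+b_i^2)\le2U_i\Big(\frac{1.01}{20}+\frac1{400}\Big)\le\frac{U_i}8.$$
Also, $x_i^*y_i^*=0$ implies
$$\frac{d_i^0y_i^*+f_i^0x_i^*}\gamma=|u_i^*|\le\rho_i+10^{-3}.$$
The last three displays and the definition of $F$ yield
$$L_i\le41\rho_i+0.042-\tfrac18U_i-\tfrac14H_i-\frac{F_i^xy_i^*+F_i^yx_i^*}\gamma.$$
Now $0.042-U_i/16\le-0.02$, and $41\rho_i-0.02\le3\cdot10^4\min(\rho_i,\rho_i^2)$. Therefore
$$L_i\le3\cdot10^4\min(\rho_i,\rho_i^2)-\tfrac1{16}U_i-\tfrac14H_i-\frac{F_i^xy_i^*+F_i^yx_i^*}\gamma. \tag{21}$$

A pass with $w<1$ has $w\|a\|^2\ge1$, so $\sum_iH_i\ge V$. We substitute (20) and (21) in (18) and apply Lemma 3.6. Comparison with (17), together with $F\ge0$, gives (16). ∎

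## 4 Linear Convergence and Complexity

We first show that a safe step succeeds once $m$ is large enough.

**Theorem 4.1** *If the absolute constant $C_0$ is sufficiently large, then a safe step from a state of width at most 200 succeeds whenever some solution satisfies (15).*

*Proof.* Take $C_0\ge2C_1+2$. Since $T\le C_0\sqrt m+1$ at all times, the right side of (16) is at most $2C_0\nu\sqrt m$. All terms on the left are nonnegative. Hence
$$U+V+\sum_{i\notin I}\kappa_i^2\le C_0\sqrt m$$
after each pass, and the step is not abandoned.

At termination $T\ge C_0\sqrt m$, so the right side of (16) is at most $2\nu T$. Put $\tilde q=Q/T\in\mathcal F$. By convexity,
$$G(\tilde q-z^*)\le2\nu,\qquad\|\tilde q-\zeta\|\le4,\qquad\langle P+F,z^*\rangle\le4\nu T,\qquad\|\kappa\|^2\le41^2T. \tag{22}$$
Let $\eta=\lambda/(\lambda+T)=O(1/C_0)$, so that $\bar z^+=\eta\bar z+(1-\eta)\tilde q$. From (7), $P+E=Q+\frac\nu2J(Q-T\zeta)$. Hence
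$$z^+-\bar z^+=\eta(z-\bar z)+(1-\eta)\frac\nu2J(\tilde q-\zeta)-\frac1{\lambda+T}\,\frac c{z+c}(E-F).$$
By (12) and (22), the last term has norm at most
$$\frac{\sqrt2\,\Lambda c\|\kappa\|}T=O\Big(\frac{\nu m^{1/4}}{\sqrt T}\Big)=O\Big(\frac\nu{\sqrt{C_0}}\Big).$$
Using also (13), (22), Lemma 3.3, and convexity, we obtain for large $C_0$
$$\begin{aligned}\|z^+-\bar z^+\|&\le2\nu+O(\nu/\sqrt{C_0})\le3\nu,\\ \|\bar z^+-\zeta\|&\le4+O(1/C_0)\le5,\\ \langle z^+,z^*\rangle&\le2\eta\langle z,z^*\rangle+4\nu\le5\nu,\\ G(\bar z^+-z^*)&\le\eta\,G(\bar z-z^*)+2\nu\le3\nu.\end{aligned}$$
Thus $\|z^+-\zeta\|\le8$ and $\|z^+-z^*\|\le9$. By (11),
$$G(z^+)\le(5+3+27+4.5)\,\nu<80\nu^+.$$

It remains to check centering. Each pair of $P/T$ lies in the convex set $\mathcal K$. When $\eta\le1/2$, (13) gives $z^+\ge P/(2T)$. The new parameters are $c^+=c/2$ and $\delta^+=\delta/2$, so
$$(x_i^++c^+)(y_i^++c^+)\ge\delta/4=\delta^+/2.$$
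The new width is therefore at most 80. ∎

We fix such a $C_0$ from now on. A *back-solve* is the solution of a system whose matrix $M+D$ has already been factored. Square roots count as arithmetic operations.

**Lemma 4.2** *A safe step with $m<2n$, whether successful or not, needs one factorization, $O(\sqrt m)$ back-solves, and $O(n\sqrt m)$ other operations.*

*Proof.* There are at most $T+V=O(\sqrt m)$ passes. If the failure test is made before the resets of a pass are carried out, there are also $O(\sqrt m)$ resets. Apart from its linear system, a pass takes $O(n)$ operations.

Factor the initial matrix $M_0$ in (10). Every later matrix has the form $M_0+S\Delta S^T$, where $S$ consists of the unit columns indexed by $I$ and $\Delta$ is diagonal. Its system with right side $r$ has the solution $M_0^{-1}(r-Sv)$, where
$$(\mathrm{Id}+\Delta S^TM_0^{-1}S)\,v=\Delta S^TM_0^{-1}r.$$
This small matrix is nonsingular, since its determinant is $\det(M_0+S\Delta S^T)/\det M_0$. We store its inverse and the columns of $M_0^{-1}S$.

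A new index in $I$ costs one back-solve and borders the small matrix by a column and a unit row. A reset then changes one row. Both changes can be made to the inverse in $O(|I|^2)=O(m)$ operations. Each pass thus costs two back-solves and $O(n)$ other operations. ∎

We now restore the radius $R$, write $\phi_k=\phi(z^k)$ in the original units, and define
$$K_\epsilon(R)=\left\lceil\log_2\left(2+\frac{200R(1+R+\|M\|)}\epsilon\right)\right\rceil.$$

**Theorem 4.3** *Suppose that $M$ is positive semidefinite and that (1) has a solution $z^*$ with $\|z^*-\zeta\|\le R$. Let $m_*\le n$ be defined by (2). Then the algorithm never restarts, and*
$$\phi_k\le200R(1+R+\|M\|)\,2^{-k}. \tag{23}$$
*It finds an iterate with $\phi_k\le\epsilon$ using*
$$O\big(\sqrt{m_*}\,K_\epsilon(R)\big)\ \text{ back-solves},$$
*at most $2K_\epsilon(R)+\lceil\log_2m_*\rceil+1$ factorizations, and $O(n\sqrt{m_*}\,K_\epsilon(R))$ other operations. The implied constants are absolute.*

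*Proof.* Lemma 3.2 excludes a restart at the initial state. Condition (2) remains true as $m$ increases. By Theorem 4.1, a safe step can therefore fail only if $m<m_*\le n$. Hence there is no restart, $m<2m_*$ throughout, and there are at most $\lceil\log_2m_*\rceil$ failures.

Every iteration at least halves $\nu$. In the original units, the width bound gives
$$G(z^k)\le200R^2\nu_k,\qquad\|z^k-\bar z^k\|\le200R\nu_k.$$
Since $\bar z^k\in\mathcal F$, these imply (23).

The initial state and each fast step need one factorization and one back-solve. Each iteration contains one fast step and at most one successful safe step. The failures occur at distinct powers of two, so together they need $O(\sqrt{m_*})$ back-solves. Lemma 4.2 now gives the stated counts. ∎

**Corollary 4.4** *Let $M$ be positive semidefinite, and let $z^*$ solve (1).*

*(i) Suppose that $\|z^*-\zeta\|\le R$ and that $x_i^*+y_i^*\ge\theta>0$ for all but $s$ indices. Then accuracy $\epsilon$ is reached in*
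$$O\big(\min\{\sqrt n,\ 1+\sqrt s+(R/\theta)^{2/3}\}\,K_\epsilon(R)\big)\ \text{ back-solves}.$$

*(ii) Suppose that $\|z^*\|_\infty\le r$ and that $x_i^*+y_i^*\ge r/\chi$ for all but at most $n^{2/3}$ indices, where $\chi\ge1$. With $\zeta=re$ and $R=r\sqrt{2n}$, the number of back-solves is*
$$O\big(n^{1/3}\chi^{2/3}K_\epsilon(R)\big).$$

*(iii) For arbitrary $\zeta$ and $R>0$, put $\bar R=\max(R,2\|z^*-\zeta\|)$. There are at most $\log_2(\bar R/R)$ restarts, and the number of back-solves needed to reach accuracy $\epsilon$ is*
$$O\big(\sqrt n\,\log(2\bar R/R)\,K_\epsilon(\bar R)\big).$$

*Proof.* In (i), condition (2) holds for $m=\max\{1,s,\lceil(R/\theta)^{4/3}\rceil\}$. Part (ii) follows from (i), since $\|z^*-re\|\le r\sqrt{2n}$.

For (iii), a restart is possible only while the radius is less than $\|z^*-\zeta\|$, so the radius never exceeds $\bar R$. In every run, $m<2n$ and the accepted iterates obey (23) with the current radius. Each run therefore restarts or reaches accuracy $\epsilon$ within $O(\sqrt n\,K_\epsilon(\bar R))$ back-solves. ∎

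The starting point in (ii) has the form used by Wright. The factor $n^{1/3}\chi^{2/3}$ is $o(\sqrt n)$ whenever $\chi=o(n^{1/4})$. No uniqueness of the solution is required, and $M$ may be singular or arbitrarily ill conditioned.

## 5 Bounds on the Fast Steps

By Corollary 4.4(iii), the algorithm has a last run. We consider that run and again scale its radius to 1. From now on, the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $M$, $h$, and $\zeta$. They do not depend on the state, on $\sigma$, or on $m<2n$.

Let $B$ be the set of indices with $x_i>0$ in some solution, and define $N$ in the same way for $y_i$. By convexity, there is a solution $z^\circ$ with $x_B^\circ>0$ and $y_N^\circ>0$. In particular, $B$ and $N$ are disjoint. Let $Z$ contain the remaining indices. Every solution has $y_{B\cup Z}=0$ and $x_{N\cup Z}=0$.

We use Hoffman's bound [5]: the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times its violation of that system. The square-root estimate below is of the type proved by Mangasarian and Shiau [15].

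**Lemma 5.1** *For every state with $W\le200$ and sufficiently small $\nu$,*
$$\begin{aligned}i\in B&\ \Rightarrow\ x_i=\Theta(1),\quad y_i=O(\nu),\\ i\in N&\ \Rightarrow\ y_i=\Theta(1),\quad x_i=O(\nu),\\ i\in Z&\ \Rightarrow\ x_i=\Theta(\sqrt\nu),\quad y_i=\Theta(\sqrt\nu).\end{aligned}$$
*Moreover, there are a solution $z^*$ and a point $z'\in\mathcal F$ with $y'_B=0$ and $x'_N=0$ such that*
$$\|z-z^*\|=O(\sqrt\nu),\qquad\|z-z'\|=O(\nu).$$

*Proof.* Lemma 3.3, applied to $z^\circ$, gives $y_B=O(\nu)$, $x_N=O(\nu)$, and $G(\bar z-z^\circ)=O(\nu)$. Since $M+M^T$ is symmetric positive semidefinite and $\|z-\bar z\|=O(\nu)$, it follows that
$$(M+M^T)(x-x^\circ)=O(\sqrt\nu).$$
Thus $z$ violates the system
$$v\in\mathcal F,\quad v_B^y=0,\quad v_N^x=0,\quad v\ge0,\quad(M+M^T)(v^x-x^\circ)=0$$
by $O(\sqrt\nu)$. The point $z^\circ$ satisfies this system. Every $v$ that satisfies it solves (1), because $G(v)=G(v-z^\circ)+\langle v,z^\circ\rangle=0$. Hoffman's bound therefore provides $z^*$. The first three conditions are violated only by $O(\nu)$, which provides $z'$.

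In particular, $x_Z$ and $y_Z$ are $O(\sqrt\nu)$, and $z$ is bounded by (3). The lower bounds follow from these upper bounds, from $(x_i+c)(y_i+c)\ge\nu/(400n)$, and from $c=\Theta(\nu)$. ∎

**Theorem 5.2** *There are constants $\bar\nu>0$ and $C_2$ with the following property. If $W\le200$ and $\nu\le\bar\nu$, then for every $\sigma\in(0,1/2]$ the fast step satisfies $z^+>0$ and*
$$\|a\|\le C_2\sqrt\nu,\qquad\|z^+-z\|\le C_2\sqrt\nu,\qquad W^+\le W+C_2\sqrt\nu,$$
*where $W^+$ is the new width.*

*Proof.* For small $\nu$, Lemma 5.1 shows that the three cases defining $\hat z$ select $Z$, $B$, and $N$, respectively. It also gives
$$g_i^xg_i^y=\big(1+O(\sqrt\nu)\big)\,\sigma(x_i+c)(y_i+c)=\Theta(\sigma\nu). \tag{24}$$
With $z^*$ and $z'$ from that lemma, put
$$\tilde z=z^*+\sqrt\sigma\,(z'-z^*)+\sigma(z-z').$$
The point $\tilde z-\sigma(z-\bar z)$ is an affine combination of $z^*$, $z'$, and $\bar z$, so it lies in $\mathcal F$. We compare $\tilde z$ with $\hat z$.

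- In the components $y_B$ and $x_N$, they agree.
- In $x_B$ and $y_N$, they differ by $O(\sqrt\nu)$, and the corresponding components of $g$ are $\Theta(1)$.
- In $x_Z$ and $y_Z$, the difference $\hat z-\tilde z$ equals $(\sqrt\sigma-\sigma)(z-z')=O(\sqrt\sigma\,\nu)$, and the components of $g$ are $\Theta(\sqrt{\sigma\nu})$.

Hence $\hat z-\tilde z=(g^x\alpha,g^y\beta)$ with $\alpha,\beta=O(\sqrt\nu)$. Lemma 3.1 and (24) give $a=O(\sqrt\nu)$. It follows that $z^+>0$ for small $\nu$, and that $z^+-z=O(\sqrt\nu)$.

The definitions and (24) now yield
$$x_i^+y_i^+=\sigma x_iy_i(1-a_i^2),\qquad z^+-\bar z^+=\sigma(z-\bar z)-\sigma c\,(a,-a), \tag{25}$$
$$(x_i^++\sigma c)(y_i^++\sigma c)=\big(1+O(\sqrt\nu)\big)\,\sigma(x_i+c)(y_i+c).$$
The new parameters are $\sigma\nu$, $\sigma c$, and $\sigma\delta$. Each of the four terms in (3) therefore increases by at most $O(\sqrt\nu)$. ∎

## 6 Asymptotic Convergence of Arbitrary Order

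The constants in Theorem 5.2 do not depend on $\sigma$, so the reduction factors may tend to zero as quickly as we wish.

**Theorem 6.1** *Suppose that $M$ is positive semidefinite and that (1) has a solution. For every $\zeta$, every $R>0$, and every choice of $\sigma_k\in(0,1/2]$, the following hold.*

*(i) All sufficiently late iterations accept the fast step, and so use one factorization and one back-solve.*

*(ii) The iterates $z^k$ converge to a solution of (1).*

*(iii) $\phi_{k+1}/(\sigma_k\phi_k)\to1$.*

*Proof.* In the last run, $\nu_{k+1}\le\nu_k/2$, so $\sum_{j\ge k}\sqrt{\nu_j}\le4\sqrt{\nu_k}$. Suppose that infinitely many safe steps are accepted. Then one of them produces a state with $W\le100$, $\nu_k\le\bar\nu$, and $4C_2\sqrt{\nu_k}\le100$. By Theorem 5.2 and induction, every later fast step is positive and has width at most 200. All these steps are accepted, a contradiction. This proves (i).

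Theorem 5.2 then shows that $\sum_k\|z^{k+1}-z^k\|$ is finite. The limit is nonnegative and has $\phi=0$, which proves (ii).

For (iii), consider (25) at late iterations. The positive number $G(z^k)/\nu_k$ is multiplied by $1-O(\nu_k)$ at each step, so it has a positive limit. The vector $(z^k-\bar z^k)/\nu_k$ changes by $O(\sqrt{\nu_k})$, so it converges. The residual $y^k-Mx^k-h$ is a fixed linear function of $z^k-\bar z^k$. Hence $\phi_k/\nu_k$ has a finite positive limit, in the original units as well as the scaled ones. Since $\nu_{k+1}=\sigma_k\nu_k$, the result follows. ∎

There is no conflict with the negative result of [17], because the system (5) is formed at the extrapolated point. Combining Theorems 4.3 and 6.1 gives our strengthening of Wright's result.

**Corollary 6.2** *Let $M$ be positive semidefinite, and let (1) be solvable. With $\sigma_k=\min(1/2,\phi_k^{\,\ell-1})$ for a fixed $\ell>1$, we have $\phi_{k+1}/\phi_k^{\,\ell}\to1$. With $\sigma_k=\min(1/2,\phi_k^{\,k})$, the Q-order is infinite. In either case, if a solution lies within distance $R$ of $\zeta$, then accuracy $\epsilon$ is reached after $O(\sqrt{m_*}\,K_\epsilon(R))$ linear systems, with $m_*\le n$ given by (2).*
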